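# A Complexity Dichotomy for Monotonic Quadratic and Polynomial Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a polynomial of fixed degree $d$ with nonnegative coefficients over a polyhedron in $R^n_+$. The polyhedron is arbitrary, while the polynomial comes from a prescribed class closed under deletion, renaming, rescaling and limits. For every such class, either polynomially many linear programs give a solution within a factor $O(n^{d-1})$ of the optimum, or it is NP-hard to decide whether the optimum is zero. For $d\ge3$ the input coefficients may differ from those of a member of the class by a factor 2. A quadratic class is of the second kind exactly when it contains all the complementarity forms $u_1v_1+\dots+u_rv_r$. For some classes of the first kind the exponent $d-1$ cannot be lowered unless P = NP. The same alternative determines, without complexity assumptions, whether level sets have polyblock approximations of polynomial size.

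## 1. Introduction

The subject of this paper is the monotonic optimization problem

$$\min\{F(x)\mid x\in D\}, \tag{P}$$

where $D=\{x\in R^n_+\mid Ax\le h\}$ is a nonempty rational polyhedron and $F$ is a polynomial of degree at most $d$ with nonnegative coefficients and no constant term. We call such polynomials *monotone*. The degree $d\ge2$ is fixed. For $d=2$ we obtain the quadratic program

$$\min\{\langle c,x\rangle+\langle x,Qx\rangle\mid x\in D\}, \tag{QP}$$

in which $c$ and the symmetric matrix $Q$ have nonnegative entries.

Phuong and Tuy [14] proposed to treat nonconvex quadratic programs through monotonicity rather than convexity. They reduce a program of rank $m$ to a monotonic problem in $R^m$, which they bound by linear programs and by the polyblock approximations of [17]. Their method is intended mainly for small $m$. This raises the question of what monotonicity can guarantee by itself, and whether rank is the deciding quantity. For which monotone objectives can the minimum be found efficiently up to some factor, whatever the constraints?

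Exact solution is too much to ask, since minimizing the product of two positive variables is NP-hard [10]. Approximation schemes are known under restrictions on the rank or the inertia. Kern and Woeginger [8] treat a product of two linear forms. Mittal and Schulz [11] treat increasing functions, of polynomial growth, of a fixed number of nonnegative linear forms. Vavasis [18] and, in the Turing model, Del Pia [3] treat a fixed number of negative eigenvalues. In the last two papers the error is a fraction of the range of $F$ on $D$, which gives no bound on the ratio to the minimum. All of these are sufficient conditions.

Our aim is a condition that is also necessary. We consider classes of monotone polynomials that are *closed*, that is, stable under deleting, renaming and rescaling variables, multiplying by positive constants, and taking limits. The first four operations can be absorbed into the problem data, so only the last is a real restriction. We introduce a configuration of terms called a *ladder* and prove the following.

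- If the ladders of a class are bounded, polynomially many linear programs solve (P) within a factor $O(n^{d-1})$. The constant and the degree of the polynomial depend on the class.
- If the ladders of a closed class are unbounded, it is NP-hard to decide whether the minimum is zero. No finite ratio is then attainable in polynomial time unless P = NP. For $d\ge3$, instances are rational polynomials whose coefficients are within a factor 2 of those of a member.
- A closed quadratic class has unbounded ladders exactly when it contains $E_r=u_1v_1+\dots+u_rv_r$ for every $r$.

Thus, for closed quadratic classes, linear complementarity is the only obstruction to approximation. The rank and both indices of inertia may be unbounded on the tractable side.

The nearest combinatorial result is that of Balas and Yu [1]: graphs with no large induced matching have polynomially many maximal stable sets. This concerns only the zero set of $\langle x,Qx\rangle$, which does not determine the ladders (Example 3). In logarithmic coordinates our condition is related to the combinatorial dimension of metric spaces of Dress [4], to its coarse version by Jørgensen and Lang [7], and to the vertex bounds of Eppstein and Löffler [5] for polyhedra whose bounded faces have small dimension. We do not use these results. We do borrow three devices: progressive filling from max-min fair allocation [2], the description of a large object by a short fingerprint [9], and geometric grids [13].

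Ladders are defined in Sec. 2. In Sec. 3 we bound $F$ by functions of a single linear form, and in Sec. 4 we derive the algorithm. Sec. 5 treats unbounded ladders and proves the dichotomy. Sec. 6 contains examples, including a maximum clique reduction showing that the exponent $d-1$ is optimal.

## 2. Ladders and Closed Classes

A *term* of $F$ is a summand $T(x)=c\,x^\alpha$ with $c>0$. There are at most $(n+1)^d$ terms. A term is *on* a set $V$ of variables if all its variables lie in $V$. Two polynomials are *close* if corresponding coefficients differ by a factor of at most 2. In particular, close polynomials have the same monomials.

A *minor* of $F$ is obtained by setting some variables to zero and deleting them, renaming the others, replacing each $x_j$ by $t_jx_j$ with $t_j>0$, and multiplying by a positive constant. A class $\mathcal C$ of monotone polynomials with real coefficients is *closed* if it contains all minors of its members and all coefficientwise limits of members in the same variables.

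Give the variables real weights $\omega_j$, and let $\delta$ be the largest value of $\langle\alpha,\omega\rangle$ over the terms of $F$. The sum of the terms attaining $\delta$ is called an *initial form* of $F$. It equals

$$\lim_{t\to\infty}t^{-\delta}F(t^{\omega_1}x_1,\dots,t^{\omega_n}x_n),$$

so a closed class contains the initial forms of its members.

Let $K\ge4$. A *$K$-ladder of length $k$* in $F$ consists of a point $e>0$, a level $\gamma>0$, terms $T_1,\dots,T_k$ and variables $u_1,\dots,u_k$ with the following properties. Here $V_l$ is the set of variables occurring in $T_1,\dots,T_l$, and $V_0=\emptyset$.

(L1) $T(e)\le\gamma$ for every term $T$ on $V_k$.

(L2) $T_l(e)\ge\gamma/4$, and $u_l$ occurs in $T_l$ but does not belong to $V_{l-1}$.

(L3) $T(e)<\gamma/K$ for every term $T$ on $V_{l-1}\cup\{u_l\}$ that contains $u_l$.

The sets $B_l=V_l\setminus V_{l-1}$ are the *rungs*. By (L2) and (L3), $B_l$ contains a variable other than $u_l$. Informally, the earlier variables do not prevent $u_l$ from growing, but another variable of its own rung does. The ladder is *exact* if there are no terms of the kind described in (L3). Any subsequence of the pairs $(T_l,u_l)$ is again a ladder.

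A class has *bounded ladders* if there are $k$ and $K$ such that no member has a $K$-ladder of length $k+1$. Otherwise it has *unbounded ladders*.

**Proposition 1.** *A closed class of monotone polynomials of degree at most 2 has unbounded ladders if and only if it contains $E_r$ for every $r$.*

*Proof.* Since $E_r$ has an exact ladder of length $r$, one direction is clear. Conversely, fix $r$, and for each integer $t\ge4$ take a member with a $t$-ladder of length $r$. As $d=2$, we have $B_l=\{u_l,v_l\}$, and $T_l$ is a multiple of $u_lv_l$.

Delete the other variables and rescale so that $e=(1,\dots,1)$ and $\gamma=1$. All coefficients now lie in $[0,1]$, so a subsequence converges to a member $G$. In $G$ each $u_lv_l$ has a positive coefficient. By (L3), the only terms containing $u_l$ are multiples of $u_lv_m$ with $m\ge l$.

Give $u_l$ the weight $l$ and $v_l$ the weight $-l$. The resulting initial form is $\sum_l c_lu_lv_l$ with all $c_l>0$, and $E_r$ is a minor of it. ■

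## 3. Bounding Procedure

Let $R\ge2$ be a power of 2. Let $U$ be the least power of 2 with $U\ge nR$, and let $\Gamma$ be the set of powers of 2 in $[1/R,U]$. We first enclose a given point in a box that is large in most directions. This needs no assumption on ladders.

**Proposition 2.** *Let $x\in[1/R,R]^n$ and $\gamma\ge F(x)$, with $\gamma>0$. There is a point $e$ with $x_j\le e_j\le U$ for all $j$ such that*

(i) *$T(e)\le\gamma$ for every term $T$;*

(ii) *if $e_j<U$, then some term $T^j$ containing $x_j$ satisfies $T^j(e)=\gamma$;*

(iii) *$\sum_{j\in S}x_j/e_j\le3|S|^{1-1/d}$ for every nonempty set $S$ of indices.*

*Proof.* Increase a parameter $\theta$ from 1, giving the $j$th variable the value $\theta x_j$ until it is frozen. Freeze a variable when it reaches $U$. Whenever a term reaches $\gamma$, freeze all of its variables that are not yet frozen. The final point $e$ satisfies (i) and (ii), where $T^j$ is a term that caused the $j$th variable to freeze.

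Put $q_j=x_j/e_j\le1$. Every variable $x_i$ of $T^j$ was frozen no later than $x_j$, so $q_i\ge q_j$. Hence

$$q_j^d\le T^j(x)/T^j(e)=T^j(x)/\gamma\qquad\text{if } e_j<U.$$

A term serves as $T^j$ for at most $d$ indices $j$, so

$$\sum_{j:\,e_j<U}q_j^d\le dF(x)/\gamma\le d.$$

If $e_j=U$, then $q_j\le1/n$. Hölder's inequality now gives

$$\sum_{j\in S}q_j\le1+d^{1/d}|S|^{1-1/d}\le3|S|^{1-1/d}.\qquad■$$

Next we show that, when ladders are short, a few coordinates of $e$ determine all the others up to a constant factor. Given $\gamma>0$, a set $V$ of variables and $p\in\Gamma^V$, define $b=b(\gamma,V,p)$ as follows.

- For $j\in V$, put $b_j=p_j$.
- For $j\notin V$, let $b_j$ be the largest $t\in\Gamma$ such that every term on $V\cup\{x_j\}$ containing $x_j$ is at most $\gamma$ at $x_V=p$, $x_j=t$.

If some $b_j$ does not exist, $b$ is undefined. Put $\Lambda=(2^dK)^d$.

**Proposition 3.** *Suppose that $F$ is close to a polynomial having no $K$-ladder of length $k+1$. Let $x$ and $\gamma$ be as in Proposition 2. Then there are $V$ with $|V|\le dk$ and $p\in\Gamma^V$ such that $b=b(\gamma,V,p)$ is defined, $x\le2b$, and*

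$$T(b)\le\Lambda\gamma\quad\text{for every term }T, \tag{1}$$

$$\sum_{j\in S}x_j/b_j\le6|S|^{1-1/d}\quad\text{for every nonempty }S. \tag{2}$$

*Proof.* Take $e$ from Proposition 2 and start with $V=\emptyset$. Call an index $j\notin V$ *loose* if $e_j<U$ and every term $T$ on $V\cup\{x_j\}$ containing $x_j$ has $T(e)<\gamma/K$. As long as a loose index $j$ exists, add the variables of $T^j$ to $V$.

Consider the successive pairs $(T^j,x_j)$ in the polynomial to which $F$ is close. At the point $e$ its terms are at most $2\gamma$, the chosen terms are at least $\gamma/2$, and the terms occurring in (L3) are less than $2\gamma/K$. The pairs therefore form a $K$-ladder of level $2\gamma$. So the process stops after at most $k$ rounds, and $|V|\le dk$.

For every $j$, let $p_j$ be the largest element of $\Gamma$ not exceeding $e_j$. Use these values on $V$. For $j\notin V$, the value $t=p_j$ is admissible by Proposition 2(i). Thus $b$ is defined and $b\ge e/2$, which gives $x\le2b$ and (2).

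If $j\in V$ or $e_j=U$, then $b_j\le e_j$. For any other $j$ there is, since $j$ is not loose, a term $T=cx^\alpha$ on $V\cup\{x_j\}$ with $\alpha_j\ge1$ and $T(e)\ge\gamma/K$. By the definition of $b_j$,

$$\gamma\ge T(b)\ge\frac{\gamma}{K}\,2^{-d}\,(b_j/e_j)^{\alpha_j}.$$

Hence $b\le2^dKe$, and (1) follows from Proposition 2(i). ■

**Corollary 1.** *If $b$ satisfies* (1)*, then for all $y\ge0$,*

$$F(y)\le\Lambda\gamma\Big(1+\sum_{j=1}^n y_j/b_j\Big)^d. \tag{3}$$

*Proof.* Put $z_j=y_j/b_j$. A term with exponent $\alpha$ equals $T(b)z^\alpha$ at $y$, and $\sum_{|\alpha|\le d}z^\alpha\le(1+\sum_jz_j)^d$. ■

There are at most $(1+n|\Gamma|)^{dk}$ pairs $(V,p)$ with $|V|\le dk$. This number depends neither on $D$ nor on the coefficients of $F$.

## 4. Approximation Algorithm

Assume that $F$ is rational and nonzero. Choose a positive integer $\lambda$, polynomial in the input size, such that the nonzero coefficients of $F$ and the nonzero coordinates of the vertices of $D$ lie in $[2^{-\lambda},2^\lambda]$ (see [16], Chapter 10). Put $C=2\cdot7^d\Lambda$.

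**Algorithm 1.** (for given $k$ and $K$)

*Step 0.* Let $R$ be the least power of 2 exceeding $C(n+1)^{2d}2^{(2d+1)\lambda}$. Put $\gamma_0=F(1/R,\dots,1/R)$.

*Step 1.* For every $\gamma=2^i\gamma_0$ with $0\le i\le2d\log_2R$, every $V$ with $|V|\le dk$ and every $p\in\Gamma^V$, compute $b=b(\gamma,V,p)$ if it is defined.

*Step 2.* For each such $b$, find an optimal vertex of the linear program

$$\min\Big\{\sum_{j=1}^n y_j/b_j\ \Big|\ y\in D\Big\}. \tag{LP$_b$}$$

*Step 3.* Among these vertices, return one with the least value of $F$.

**Theorem 1.** *Suppose that $F$ is close to a polynomial having no $K$-ladder of length $k+1$. Then Algorithm 1 returns a vertex $y$ of $D$ with*

$$F(y)\le4(7\cdot2^dK)^d\,n^{d-1}\min_{x\in D}F(x).$$

*It solves at most $(1+2d\log_2R)(1+n|\Gamma|)^{dk}$ linear programs, and it runs in polynomial time for fixed $d$, $k$ and $K$.*

*Proof.* The running time is clear, since $\log R$ and $|\Gamma|$ are polynomial in the input size.

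The recession directions of $D$ are nonnegative and $F$ is increasing. Hence the minimum $F^*$ is attained at a point $x^*$ in the convex hull of the vertices. At any vertex, $F$ is either zero or at least $\mu=2^{-(d+1)\lambda}$. By Carathéodory's theorem some vertex $v$ satisfies $v\le(n+1)x^*$, so $F^*\le F(v)\le(n+1)^dF^*$. Therefore

$$F^*=0\quad\text{or}\quad F^*\ge\mu/(n+1)^d. \tag{4}$$

Put $x_j=\max\{x_j^*,1/R\}$, so that $x\in[1/R,R]^n$. A term containing a variable that has been raised is at most $2^{d\lambda}/R$ at $x$. Thus $F(x)\le F^*+\tau$, where

$$\tau=\frac{(n+1)^d2^{d\lambda}}{R}<\frac{\mu}{C(n+1)^d}. \tag{5}$$

Since $\gamma_0\le F(x)\le R^{2d}\gamma_0$, some level in Step 1 satisfies $F(x)\le\gamma\le2F(x)$. Let $b$ be the vector given by Proposition 3 for $x$ and $\gamma$, and let $y$ be the vertex found for it. By the optimality of $y$ and by (2),

$$\sum_jy_j/b_j\le\sum_jx_j^*/b_j\le6n^{1-1/d}.$$

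Now (3) yields

$$F(y)\le7^d\Lambda\gamma\,n^{d-1}\le Cn^{d-1}(F^*+\tau).$$

If $F^*>0$, then $\tau<F^*$ by (4) and (5), so $F(y)\le2Cn^{d-1}F^*$, which is the stated bound. If $F^*=0$, then $F(y)<\mu$ by (5), and hence $F(y)=0$. ■

*Remark 1.* Apart from the choice of $\lambda$, the constraints enter only in Step 2. We may therefore replace $D$ by any set $X\subset\{0,1\}^n$ over which positive linear functions can be minimized in polynomial time. Suppose the points of $X$ have at most $s\ge1$ ones. Taking for $x^*$ the best point of $X$ and applying (2) to its support gives the ratio $2Cs^{d-1}$. This covers paths, spanning trees and assignments with polynomial costs of bounded ladders.

## 5. Classes with Unbounded Ladders

For $d=2$, Proposition 1 already supplies hard instances. In higher degree the terms of a ladder may share variables, and other terms may link several rungs. We first make the ladders uniform, using two classical facts.

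- *Sunflower lemma* [6]. Every sufficiently large family of distinct sets of size at most $d$ contains a prescribed number of sets whose pairwise intersections all coincide.
- *Ramsey's theorem* [15]. If the $i$-subsets of a sufficiently large set are colored with a given number of colors, then some subset of prescribed size has all its $i$-subsets of one color.

**Proposition 4.** *Let $\mathcal C$ be a closed class with unbounded ladders. There is a finite set $\Theta\subset(0,1]$ such that, for every $k$, some $G_k\in\mathcal C$ has all its nonzero coefficients in $\Theta$ and has an exact ladder of length $k$ whose rungs contain all its variables. The polynomial $G_k$, with coefficients named as elements of $\Theta$, and the ladder can be computed in time polynomial in $k$.*

*Proof.* Fix an integer $t\ge4$ and take a member with a sufficiently long $t$-ladder. By the sunflower lemma we may pass to a subladder in which the variable sets of the $T_l$ have a common pairwise intersection. Then $T_l$ is on $B_1\cup B_l$ for every $l$. Delete the variables outside the rungs and rescale so that $e=(1,\dots,1)$ and $\gamma=1$. All coefficients now lie in $[0,1]$.

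Number the variables of each rung, beginning with $u_l$. The *type* of a monomial consists of its exponent vector on $B_1$ and the list of its nonzero exponent vectors on the later rungs, in increasing order of the rungs. The number of types is bounded in terms of $d$. Discarding rungs other than $B_1$, we may assume that the rungs $B_l$ with $l\ge2$ have the same size and that their terms $T_l$ have the same type.

A type involving $i$ later rungs determines one monomial for each $i$-set of later rungs. Color that set by $\lfloor tc\rfloor$, where $c\ge0$ is the coefficient of the monomial. Apply Ramsey's theorem to each type in turn. We are left with $B_1$ and $t$ further rungs, on which the coefficients of any one type differ by at most $1/t$.

Let $t\to\infty$ along a subsequence on which the sizes of $B_1,B_2$ and the types of $T_1,T_2$ are constant, and on which the coefficients of each type converge. Let $\Theta$ be the set of nonzero limits. Restricting to the first $k$ rungs and passing to the limit gives $G_k\in\mathcal C$.

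In $G_k$ the terms $T_l$ have coefficients at least $1/4$, and the monomials in (L3) have coefficient zero. So the ladder is exact. Each coefficient of $G_k$ is determined by its type through one finite table, which proves the last assertion. ■

We now extract independent complementarity conditions from $G_k$.

**Proposition 5.** *Let $\mathcal C$ and $\Theta$ be as in Proposition 4. For every $r$ one can compute, in time polynomial in $r$, a polynomial $H\in\mathcal C$ in at most $d^3r$ variables with nonzero coefficients in $\Theta$, an integer $s\ge r$, and a map $\xi\in[0,1]^s\mapsto x(\xi)$ whose coordinates are of the form $1$, $\xi_l$ or $1-\xi_l$. After the substitution $x=x(\xi)$,*

(i) *every term of $H$ is divisible by $\xi_l(1-\xi_l)$ for some $l$;*

(ii) *for every $l$, some term of $H$ has the form $c\,\xi_l^a(1-\xi_l)^{a'}$ with $a,a'\ge1$.*

*Proof.* Start from $G_k$ with $k=d^2r$. It has at most $d^3r$ variables. Put $Y_l=B_l\setminus\{u_l\}$.

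*(a) An initial form with many symmetries.* We assign to each variable a rational vector $w_j\in R^k$, and to a term with exponent $\alpha$ the weight $\sum_j\alpha_jw_j$. Order $R^k$ lexicographically, the last coordinate being the most significant.

Suppose the weights on $V_{l-1}$ are defined and vanish in the coordinates $l,\dots,k$. Give $u_l$ the $l$th unit vector as its weight. Give every variable of $Y_l$ the weight $-\rho_l$, where

$$\rho_l=\max_\alpha\ \frac{\sum_{j\notin Y_l}\alpha_jw_j}{\sum_{j\in Y_l}\alpha_j}.$$

The maximum is over the exponents of the terms on $V_l$ that meet $Y_l$. Let $T'_l$ be a term attaining it. The quotient for $T_l$ has a positive $l$th coordinate. Hence so does the quotient for $T'_l$, which means that $T'_l$ contains $u_l$. The weight of $T'_l$ is zero.

Consider any term, and let $B_l$ be the last rung that it meets. Since the ladder is exact, the term meets $Y_l$. By the choice of $\rho_l$, its weight is lexicographically at most zero.

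Let $G'$ be the sum of the terms of weight zero. It is the initial form for $\omega_j=\langle w_j,(M,M^2,\dots,M^k)\rangle$ with $M$ large, so $G'\in\mathcal C$. The entries of the $w_j$ have absolute value at most $d^k$ and denominators dividing $(d!)^k$. Thus $G'$ is computable in polynomial time.

*(b) Symmetries acting on disjoint sets.* Let $W_l$ be the span of the weights of the variables of $T'_l$. It has dimension at most $d$ and contains the $l$th unit vector. By discarding indices one at a time, find an inclusion-minimal set $J$ with $\sum_{l\in J}W_l=R^k$. Then $|J|\ge k/d=dr$.

By minimality, for each $l\in J$ we can compute a linear functional $\varphi_l$ that vanishes on $W_m$ for all $m\in J\setminus\{l\}$ but not on $W_l$. Delete from $G'$ the variables that occur in no $T'_l$ with $l\in J$. Among the remaining variables, put

$$P_l^+=\{j\mid\varphi_l(w_j)>0\},\qquad P_l^-=\{j\mid\varphi_l(w_j)<0\},\qquad P_l=P_l^+\cup P_l^-.$$

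The set $P_l$ is nonempty. Its variables occur in $T'_l$ and in no other $T'_m$ with $m\in J$. In particular, the sets $P_l$ are disjoint. Since every term has weight zero,

$$\text{a term that meets }P_l\text{ meets both }P_l^+\text{ and }P_l^-. \tag{6}$$

*(c) Removal of the terms that cannot vanish.* Let $\delta$ be the largest degree of a current term in the variables of $\bigcup_{l\in J}P_l^+$. Call the terms attaining $\delta$ *leading*. While $J\ne\emptyset$, the terms $T'_l$ with $l\in J$ show that $\delta\ge1$. We can therefore find an inclusion-minimal $S\subset J$ such that every leading term meets $P_l$ for some $l\in S$.

If $|S|\ge r$, stop. Otherwise delete the variables in $\bigcup_{l\in S}P_l$, remove $S$ from $J$, and repeat. This destroys all leading terms, so $\delta$ decreases. It preserves $T'_l$ for the remaining $l\in J$.

In $d$ such rounds fewer than $dr$ indices would be removed. The set $J$ would then still be nonempty, although $\delta$ would have fallen to zero. Hence the process stops within $d$ rounds, with $|S|\ge r$.

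Let $H$ be the sum of the leading terms at that moment. It is an initial form of a minor of $G'$, so $H\in\mathcal C$. For $l\in S$, substitute $\xi_l$ for the variables of $P_l^+$ and $1-\xi_l$ for those of $P_l^-$. Substitute 1 for all other variables, and put $s=|S|$.

Property (i) follows from the choice of $S$ and (6). By the minimality of $S$, for each $l\in S$ some leading term meets $P_l$ and no $P_m$ with $m\in S\setminus\{l\}$. Together with (6), this gives (ii). ■

A real polynomial can be supplied to an algorithm only approximately. Accordingly, let $(\mathrm P_{\mathcal C})$ denote problem (P) restricted to rational polynomials that are close to a member of $\mathcal C$.

**Theorem 2.** *Let $\mathcal C$ be a closed class of monotone polynomials of degree at most $d$.*

(i) *If $\mathcal C$ has bounded ladders, then $(\mathrm P_{\mathcal C})$ can be solved within a factor $O(n^{d-1})$ in polynomial time, by polynomially many linear programs over $D$.*

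(ii) *Otherwise it is NP-hard to decide whether the optimal value of $(\mathrm P_{\mathcal C})$ is zero, even when $D$ is bounded. Unless P = NP, no polynomial-time algorithm attains any finite ratio.*

*For $d=2$, case* (ii) *occurs exactly when $\mathcal C$ contains every $E_r$, and the hardness then holds for the objectives $E_r$ themselves.*

*Proof.* Part (i) is Theorem 1. For (ii), replace once and for all each element of $\Theta$ by a rational number within a factor 2 of it.

Given a 3-SAT formula in $r$ variables with three literals per clause, construct $H$ and $x(\xi)$ by Proposition 5, using the rational coefficients. Represent the literals by $\xi_l$ and $1-\xi_l$. Let $D$ consist of the points $x(\xi)$, $\xi\in[0,1]^s$, for which the literals of every clause sum to at least 1. Each $\xi_l$ is a coordinate of $x(\xi)$, so $D$ is a polytope with an explicit description in $x$. It contains $x(1/2,\dots,1/2)$.

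By Proposition 5, $H(x(\xi))=0$ if and only if $\xi\in\{0,1\}^s$. Thus the minimum is zero exactly when the formula is satisfiable. An algorithm with a finite ratio must return a point of value zero whenever one exists.

For $d=2$, use Proposition 1 and the same reduction with $H=E_r$, $u_l=\xi_l$ and $v_l=1-\xi_l$. ■

The dichotomy has a geometric form that requires neither limits nor a complexity assumption. Recall that a polyblock is a finite union of boxes $[0,b]$, the points $b$ being its vertices [17]. For $R\ge2$ a power of 2 and $\gamma>0$, put

$$X(F,\gamma,R)=\{x\in[1/R,R]^n\mid F(x)\le\gamma\}.$$

**Corollary 2.** *Let $\mathcal C$ be a class of monotone polynomials of degree at most $d$ that contains the minors of its members.*

(i) *If no member has a $K$-ladder of length $k+1$, then for $F\in\mathcal C$ every set $X(F,\gamma,R)$ lies in a polyblock with at most $(1+n|\Gamma|)^{dk}$ vertices on which $F\le2^d\Lambda(n+1)^d\gamma$.*

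(ii) *If $\mathcal C$ has unbounded ladders, then for all $r\ge1$ and $\rho\ge1$ there are $F\in\mathcal C$ in at most $d^3r$ variables, $\gamma>0$ and $R=O(\rho r^d)$ such that $X(F,\gamma,R)$ cannot be covered by fewer than $2^r$ convex sets on which $F\le\rho\gamma$.*

*Proof.* For (i), take the boxes $[0,2b]$ for all $b=b(\gamma,V,p)$ with $|V|\le dk$ that satisfy (1), and apply Proposition 3.

For (ii), the coefficientwise closure of $\mathcal C$ is a closed class. Take $H$ from Proposition 5 for that class, and put $c_0=\min\Theta$. Consider the $2^s$ points $x(\xi)$ with $\xi\in\{1/R,1-1/R\}^s$, where $R\ge4$. By Proposition 5(i), $H\le(n+1)^d/R$ at each of them. By Proposition 5(ii), $H\ge2^{-d}c_0$ at the midpoint of any two.

Put $\gamma=2(n+1)^d/R$, where $R$ is the least power of 2 exceeding $2^{d+2}\rho(n+1)^d/c_0$. Then $\rho\gamma<2^{-d-1}c_0$. Any $F\in\mathcal C$ sufficiently near $H$ is at most $\gamma$ at the chosen points and exceeds $\rho\gamma$ at their midpoints. No convex set of the cover can therefore contain two of these points. ■

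## 6. Examples

By Theorem 2, a closed quadratic class is tractable as soon as one form $E_r$ is shown to lie outside it.

**Example 1.** (Rank and inertia) Consider the monotone quadratic functions for which $Q$ has at most $m$ positive eigenvalues or at most $m$ negative eigenvalues. This class is closed and omits $E_{m+1}$, so Theorem 2(i) applies. It contains every monotone quadratic function that is an affine function plus $m$ products of affine functions, as in [14], whatever the signs of the factors.

**Example 2.** (Distances) Let $Q_{ij}=\mathrm{dist}(i,j)^p$ for a metric and a fixed $p>0$. For distinct indices $i,j,g,l$ we have

$$Q_{ij}Q_{gl}\le4^p(Q_{ig}Q_{jl}+Q_{il}Q_{jg}). \tag{7}$$

Indeed, by symmetry we may assume that $\mathrm{dist}(i,g)$ is the smallest of the four distances on the right. Then $\mathrm{dist}(i,j)\le2\,\mathrm{dist}(j,g)$ and $\mathrm{dist}(g,l)\le2\,\mathrm{dist}(i,l)$.

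The inequalities (7) define a closed class that omits $E_2$. Both indices of inertia are unbounded in this class. For instance, take $p=1$, split the points into triples, and use distance 2 within a triple and 1 otherwise. Then $Q$ is the all-ones matrix plus a matrix with eigenvalues $1$ and $-2$, of multiplicities $n/3$ and $2n/3$.

**Example 3.** (The zero set does not decide) The form

$$\sum_{l=1}^ru_lv_l+\Big(\sum_{l=1}^rv_l\Big)^2$$

vanishes on the nonnegative orthant exactly when $v=0$, so one linear program decides whether its minimum is zero. Nevertheless the terms $u_lv_l$ form an exact ladder of length $r$. Corollary 2(ii) applies to the minors of these forms, and Theorem 2(ii) applies to every closed class containing them all.

**Example 4.** (Maximum clique) Let $\mathcal D$ be the class of homogeneous monotone polynomials $\sum_\alpha c_\alpha x^\alpha$ of degree $d$ such that

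$$c_\alpha\le d!\prod_ja_j^{\alpha_j/d},$$

where $a_j$ is the coefficient of $x_j^d$. This class is closed. In a $K$-ladder of length 1, conditions (L1) and (L3) give $T_1(e)<d!\,K^{-1/d}\gamma$. For $K=(4\cdot d!)^d$ this contradicts (L2). So $\mathcal D$ has bounded ladders, with $k=0$.

Given a graph on $n$ vertices with clique number $\kappa$, let $N_i$ consist of $i$ and the vertices not adjacent to $i$. Put

$$F(x)=\sum_{i=1}^nx_i\Big(\sum_{j\in N_i}x_j\Big)^{d-1}.$$

Here $a_j=1$ and all coefficients are at most $d!$, so $F\in\mathcal D$. The theorem of Motzkin and Straus [12] states that the minimum of $\sum_ix_i\sum_{j\in N_i}x_j$ over the standard simplex is $1/\kappa$. By Jensen's inequality, $F\ge\kappa^{1-d}$ on the simplex. Equality holds at the uniform distribution on a maximum clique.

An algorithm with ratio $n^{d-1-\eta}$, $\eta>0$, would therefore estimate $\kappa$ within a factor $n^{1-\eta/(d-1)}$. This is NP-hard by Zuckerman's theorem [19]. Hence, for every $d$, the exponent in Theorem 2(i) cannot be lowered unless P = NP.

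## 7. Conclusion

For closed classes of monotone polynomials of fixed degree, and assuming P ≠ NP, three properties of $(\mathrm P_{\mathcal C})$ coincide: a zero minimum can be recognized in polynomial time, some finite ratio is attainable in polynomial time, and polynomially many linear programs attain the ratio $O(n^{d-1})$. They hold exactly when the ladders are bounded. In the quadratic case the deciding quantity is the size of the largest complementarity form in the class, rather than the rank.

The ratio is optimal over all tractable classes, but it is far from optimal for special ones such as those of [8, 11]. We have not determined which closed classes admit a constant ratio, and the results do not cover objectives with negative coefficients.
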